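# AN ELEMENTARY PROOF OF THE RATIONAL COMPETENCY TRAP IN THE THREE-PERIOD NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denrell and Le Mens (2020) study a three-period bandit with normal payoffs, in which an unknown alternative is equally likely to be initially increasing, initially decreasing, or always poor. Their main theorem says that an optimal learner chooses the increasing type less often in the last period than the decreasing type. This paper gives a short proof for their entire parameter range. It uses a premise that the original proof asserts: the optimal policy tries the unknown alternative in the first period. This premise is shown to be necessary as well as sufficient. The proof compares quitting with one fixed plan, staying to the end, and does not solve for the optimal policy. An example shows that if the first trial is imposed on the learner, the bias can be reversed.

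## 1. Introduction

A firm takes on two trainees. One tends to have a weak first year and a strong second year, and the other tends to have the same two years in the opposite order. A review after two years would treat them alike. But there is also a review after one year, because some trainees never become productive. The late bloomer has more to fear from it.

This story is a version of the competency trap (Levitt and March, 1988). It is related to the hot stove effect, in which poor early outcomes reduce the sampling that could correct them (Denrell and March, 2001; Denrell, 2024). Denrell and Le Mens (2020) first establish a bias against late bloomers for heuristic cutoff rules, where it follows from an inclusion of events. Their main result, Theorem 3, extends the bias to a Bayesian learner who maximizes total expected payoff. That theorem is the subject of this paper.

The only earlier proof I know is theirs. It computes posterior probabilities and studies the monotonicity and limits of three continuation integrals, in order to obtain a cutoff for the first payoff. It then invokes the symmetry of the final decision. Three steps need repair. Trying the unknown alternative is not always optimal. The cutoff does not exist for all admissible parameters. Finally, the chances of passing the two reviews are compared separately, which does not by itself order the chances of passing both.

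The proof given here replaces the analysis of continuation integrals with a linear inequality: a learner who quits must weakly prefer quitting to staying to the end. If the increasing type starts fairly well, this inequality and one derivative give a cutoff, and a reflection finishes the proof. If it starts badly, no cutoff is needed. It is enough to show that a learner who was willing to begin does not quit after a good first payoff.

Several ingredients are borrowed. The symmetry of the final decision, and the idea of combining it with a cutoff, are due to Denrell and Le Mens. The reflection is the usual interchange argument for likelihood ratios (Hollander, Proschan, and Sethuraman, 1977; Shanthikumar and Yao, 1991). Treating a one-armed bandit as a stopping problem goes back to Bradt, Johnson, and Karlin (1956). Bounding what can be learned by a total variation distance is standard in statistics (Tsybakov, 2009, Ch. 2). Everything needed from these ideas is proved below.

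Section 2 describes the task. Section 3 illustrates the argument and states the theorem. Section 4 explains why the first trial must be voluntary, and Section 5 concludes. The proofs are in the appendices.

## 2. Task

**2.1. Model setup.** There are three periods. In each, the learner takes either a known alternative that pays zero or an unknown alternative, and sees only the payoff received. The unknown alternative has one of three equally likely types. Given the type, its successive trials yield independent normal payoffs with variance one and the following means:

1. Initially Increasing ($I$): $b,\ a,\ a$.
2. Initially Decreasing ($D$): $a,\ b,\ a$.
3. Always Poor ($P$): $c,\ c,\ c$.

As in the original theorem,
$$a>b>c,\qquad a>0,\qquad a+b>0,\qquad c<0. \tag{1}$$

**2.2. Optimal policy.** A policy is optimal if it maximizes the expected sum of the three payoffs. Ties may be broken in any way, and events of probability zero are ignored. Policies are taken to be deterministic, since a randomized optimal policy is a mixture of deterministic optimal ones.

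Let $q_j$ be the probability that the unknown alternative is chosen in period three when its type is $j$. Types $I$ and $D$ have equal total means over two trials and over three. The inequality $q_I<q_D$ is therefore what Denrell and Le Mens call a *strong bias* against $I$.

## 3. A Rational Learner Who Chooses to Experiment Is Biased

Consider first the example of Denrell and Le Mens, with $a=2$, $b=-1$, and $c=-2$. After the first trial, staying to the end is worth $4$ under $I$, $1$ under $D$, and $-4$ under $P$. A first payoff of at least $1/2$ makes $I$ more likely than $P$, so staying then beats quitting. The learner thus quits only after payoffs below $1/2$.

Each such payoff is more likely under $I$ than under $D$. Moreover, after each such payoff, $I$ would have had at least as good a chance of passing the final review, because its second mean is higher. Early quitting therefore removes more eventual survivors of type $I$ than of type $D$. Without early quitting, the two types would survive equally often, by symmetry. Hence $q_I<q_D$.

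The general result is as follows.

**Theorem 1.** *Consider any optimal policy for the task in Section 2, with parameters satisfying (1). If the policy chooses the unknown alternative in period one, then $q_I<q_D$. Otherwise it never chooses the unknown alternative, and $q_I=q_D=0$.*

The first assertion is Theorem 3 of Denrell and Le Mens, with its premise made explicit. The second shows that no case in which their conclusion holds has been left out.

The proof, in Appendices A and B, divides according to whether $b$ is nearer to $a$ or to $c$. In the first case the learner quits below a cutoff. In the second the learner quits only below $(a+b)/2$, as in the example.

## 4. Caveat

Conditions (1) do not guarantee a first trial. A policy that makes one earns at most $2a+b$ in expectation under $I$ or $D$, and at most $c$ under $P$. If $c<-(4a+2b)$, the unknown alternative is therefore never tried, and there can be no strict bias.

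One might try to remove this exception by compelling the learner to make the first trial. The theorem would then be false.

**Proposition 1.** *Let $a=\frac12$, $b=-\frac12+\varepsilon^2$, and $c=-\frac12-\varepsilon$. Suppose the learner must choose the unknown alternative in period one and acts optimally afterwards. For all sufficiently small $\varepsilon>0$, conditions (1) hold, the learner continues after a first payoff of $-1$ but quits after a first payoff of $1$, and $q_I>q_D$.*

Here a moderately good first payoff points to type $D$, whose remaining trials are worth almost nothing. After such a payoff, a second observation would almost never change the final decision, so it has almost no value as information. After a somewhat worse first payoff, a second observation could well change that decision and is worth having.

Proposition 1 is not used to prove Theorem 1. It shows that a cutoff rule does not follow from (1) alone, and that any proof covering all of (1) must use the learner's willingness to begin.

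## 5. Conclusion

In the three-period normal model, under conditions (1), an optimal learner is biased against the late bloomer exactly when he or she tries the unknown alternative at all. The final review treats the two good types alike, so the bias is the difference between the numbers of eventual survivors that the first review removes. Coarse information about when the learner quits is enough to determine its sign.

## References

Bradt, R. N., Johnson, S. M., & Karlin, S. (1956). On sequential designs for maximizing the sum of *n* observations. Annals of Mathematical Statistics, 27(4), 1060–1074.

Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect. arXiv:2404.02591.

Denrell, J., & Le Mens, G. (2020). Revisiting the competency trap. Industrial and Corporate Change, 29(1), 183–205.

Denrell, J., & March, J. G. (2001). Adaptation as information restriction: The hot stove effect. Organization Science, 12(5), 523–538.

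Hollander, M., Proschan, F., & Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. Annals of Statistics, 5(4), 722–733.

Levitt, B., & March, J. G. (1988). Organizational learning. Annual Review of Sociology, 14, 319–340.

Shanthikumar, J. G., & Yao, D. D. (1991). Bivariate characterization of some stochastic order relations. Advances in Applied Probability, 23(3), 642–659.

Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer, New York.

## Appendix A: The Decision to Quit

Suppose the first trial is made in period one and the learner acts optimally afterwards. Let $\varphi_\mu$ be the normal density with mean $\mu$ and variance one, and put $N_\mu(F)=\int_F\varphi_\mu$. All comparisons of densities below follow from
$$\frac{\varphi_\mu(x)}{\varphi_\nu(x)}=\exp\Big\{(\mu-\nu)\Big(x-\frac{\mu+\nu}{2}\Big)\Big\}. \tag{2}$$

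The payoffs $(x,y)$ of the first two trials have densities
$$f_I=\varphi_b(x)\varphi_a(y),\qquad f_D=\varphi_a(x)\varphi_b(y),\qquad f_P=\varphi_c(x)\varphi_c(y).$$
After two trials, the learner makes a third on the set $S=\{G>0\}$, where $G=af_I+af_D+cf_P$. This set is symmetric in $x$ and $y$. Since $G/f_P$ increases strictly to infinity in $y$, each section $S_x=\{y:(x,y)\in S\}$ is an upper half-line or all of $\mathbb R$.

After observing $x$, consider the plan of making a second trial, and a third if $y\in F$. Up to a positive factor depending only on $x$, its value is
$$V(x,F)=a[1+N_a(F)]\varphi_b(x)+[b+aN_b(F)]\varphi_a(x)+c[1+N_c(F)]\varphi_c(x). \tag{3}$$
This equals $V(x,\emptyset)+\int_FG\,dy$, so its maximum is $V(x):=V(x,S_x)$. Postponing the second trial to period three yields only $V(x,\emptyset)<V(x)$. The learner therefore either continues at once or quits for good.

Let $R$ be the set of first payoffs after which the learner quits, so that $\{V<0\}\subseteq R\subseteq\{V\le0\}$. Staying to the end is the plan $F=\mathbb R$, which gives
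$$2a\varphi_b(z)+(a+b)\varphi_a(z)\le2|c|\varphi_c(z)\qquad\text{for every }z\in R. \tag{4}$$
In particular, $R$ is bounded above. It contains all sufficiently low $x$, because $V\le2a\varphi_b+(a+b)\varphi_a+c\varphi_c$.

Finally, $q_j$ is the integral of $f_j$ over $S\cap\{x\notin R\}$. By symmetry, $f_I$ and $f_D$ have the same integral over $S$. Hence
$$q_D-q_I=\iint_{S\cap\{x\in R\}}(f_I-f_D)\,dx\,dy. \tag{5}$$

## Appendix B: Proof of Theorem 1

Suppose first that the optimal policy chooses the unknown alternative in period one. We must show that (5) is positive.

**Case 1: $2b\ge a+c$.** Let $z\in R$. By (4), $a\varphi_b<|c|\varphi_c$ at $z$, and hence by (2) at every $x\le z$. Since $2(a-b)\le a-c$, for these $x$ and every fixed $F$,
$$\varphi_a(x)\,\frac{d}{dx}\frac{V(x,F)}{\varphi_a(x)}\ \ge\ (a-c)|c|\varphi_c(x)-2(a-b)a\varphi_b(x)\ >\ 0.$$
As $V(z,F)\le0$, every plan has negative value at every $x<z$. Thus $R$ is a lower half-line.

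The part of the domain of (5) where $y\in R$ is symmetric, so it contributes zero. The rest has positive area, and on it $x\in R$ and $y\notin R$. There $y>x$, so $f_I/f_D=e^{(a-b)(y-x)}>1$. Hence (5) is positive.

**Case 2: $2b<a+c$.** It suffices to show that every point of $R$ is below $(a+b)/2$. Indeed, we then have $\varphi_b>\varphi_a$ on $R$, while $N_a(S_x)\ge N_b(S_x)>0$, so
$$q_D-q_I=\int_R\big[\varphi_b(x)N_a(S_x)-\varphi_a(x)N_b(S_x)\big]\,dx>0.$$

Suppose instead that some $z\in R$ has $z\ge(a+b)/2$. We show that the policy has negative expected payoff, contradicting its optimality. Put
$$s=\frac{3a+b}{2}>a,\qquad K=\frac{|c|}{s},\qquad u=a-c,\qquad t=\frac{b-c}{a-c}\in\Big(0,\frac12\Big).$$
Since $\varphi_a(z)\ge\varphi_b(z)$, (4) and (2) give
$$K\ \ge\ \frac{\varphi_b(z)}{\varphi_c(z)}\ \ge\ e^{tu^2/2}\ >\ 1+\frac{tu^2}{2}. \tag{6}$$
In particular $c<-s<-a$, and so $b<0$.

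*The first trial is costly.* Its expected payoff is $w_1=(a+b+c)/3$. We have $9w_1=2s+2(b-c)+5c$ and $b-c=t(a+|c|)\le ts(1+K)$. Using (6) and $t<1/2$,
$$\frac{9w_1}{s}\ \le\ -3+4t-(5-2t)(K-1)\ <\ -3+4t-2tu^2. \tag{7}$$

*The later trials cannot repay it.* Let $w_2$ be their total expected payoff, and let $p_j\ge q_j$ be the probability of a second trial under type $j$. Then
$$\begin{aligned}
3w_2&=a(p_I+q_I)+(bp_D+aq_D)+c(p_P+q_P)\\
&\le sp_I+(2a-s)q_I+(a+b)q_D-s(p_P+q_P)\\
&\le s\big[(p_I-p_P)+(\max\{q_I,q_D\}-q_P)\big].
\end{aligned}$$
The first inequality uses $s>a$, $b<0$, and $c<-s$. The second uses that $2a-s$ and $a+b$ are positive and sum to $s$.

If two normal laws with identity covariance have means at distance $d$, the probabilities they give any event differ by at most $0.4d$. Indeed, the difference is largest on the half-space where one density exceeds the other, and there it equals $N_0([-d/2,d/2])\le d/\sqrt{2\pi}$.

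The first means of $I$ and $P$ are at distance $tu$. The mean vector of $(x,y)$ under $I$ or $D$ is at distance $u\sqrt{1+t^2}<u\sqrt5/2$ from that under $P$. Therefore $p_I-p_P\le0.4tu$, and
$$\max\{q_I,q_D\}-q_P\ \le\ \min\{1,\,0.45u\}\ \le\ (1-2t)+2t(0.45u),$$
since a minimum is at most a weighted average. It follows that $9w_2/s\le3-6t+4tu$. Adding (7),
$$\frac{9(w_1+w_2)}{s}\ <\ -2t(u-1)^2\ \le\ 0.$$
This is the required contradiction, and the first assertion is proved.

For the second assertion, suppose an optimal policy makes its first trial in period two or three. Shift the whole policy earlier so that it starts in period one, and fill the remaining periods with the known alternative. The expected payoff is unchanged, so the new policy is optimal. But it has $q_I=q_D=0$, contradicting the first assertion. ∎

## Appendix C: Proof of Proposition 1

Conditions (1) are immediate for small $\varepsilon$, and Appendix A applies. Write
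$$V(x)=V(x,\mathbb R)+H(x),\qquad H(x)=\int\max\{-G(x,y),0\}\,dy.$$
Fix $x$ and let $\varepsilon\to0$. By (2),
$$\frac{V(x,\mathbb R)}{\varphi_c(x)}=\varepsilon\Big(x-\frac32\Big)+O(\varepsilon^2),\qquad \frac{G(x,y)}{f_P(x,y)}\to\frac{e^x+e^y-1}{2}.$$

If $x<0$, the last limit is negative on a half-line of values of $y$. Fatou's lemma gives $\liminf H(x)>0$, so $V(x)>0$ for small $\varepsilon$.

If $x>0$, then $G(x,y)\le0$ requires $af_D\le|c|f_P$, that is,
$$\frac{\varphi_b(y)}{\varphi_c(y)}\le(1+2\varepsilon)\frac{\varphi_c(x)}{\varphi_a(x)}.$$
The right side tends to $e^{-x}$, so by (2) this forces $y<-x/(2\varepsilon)$ for small $\varepsilon$. Since $-G\le|c|f_P$, the normal tail bound gives $H(x)=o(\varepsilon)$. Thus, for positive $x\ne3/2$, the sign of $V(x)$ is eventually that of $x-3/2$. This proves the claims about the first payoffs $-1$ and $1$.

It also shows that the indicator of $S\cap\{x\in R\}$ converges almost everywhere to that of the strip $0<x<3/2$. Dominated convergence in (5) gives
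$$q_D-q_I\ \longrightarrow\ \int_0^{3/2}\big[\varphi_{-1/2}(x)-\varphi_{1/2}(x)\big]\,dx\ <\ 0.$$
Hence $q_I>q_D$ for all sufficiently small $\varepsilon$. ∎
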